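# A Sharp Depth Threshold for Training Neural Networks with Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout disconnects a neural network of width $W$ only when its depth $L$ is exponential in $W$. We prove that training breaks down much earlier, at a depth logarithmic in $W$. For layer-normalised networks with biases, the critical depth is $\xi\log W$, where $\xi$ is the correlation depth scale of mean-field theory. Below this depth, training the last layer fits any fixed set of non-parallel inputs. Above it, noisy gradient flow on all layers cannot beat a constant predictor for a time $e^{cLW}$, on any data distribution. For tanh networks without normalisation, we prove the same breakdown above depth $C\log W$. The main ingredient is a large deviation bound: the weights that carry a signal across such a network have Gaussian measure at most $e^{-cLW}$.

## I. Introduction

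Dropout [1] is a widely used regulariser for neural networks (NNs). It deletes each neuron with probability $p$ at every training step. Because the resulting noise is injected in every layer, one expects a limit on the depth at which a network can still be trained.

Devlin and Sanders [2] approached this limit through percolation. A network with $L$ hidden layers of width $W$ retains a path from input to output with probability $\theta=(1-p^W)^L$, and they proved that networks without biases stop learning when $\theta$ is small. This needs $L\gg p^{-W}$. They left open whether a breakdown occurs with biases, and whether it reaches architectures of practical shape.

Experiments point to a far smaller limit. Schoenholz et al. [3] computed a depth scale $\xi$ over which an infinitely wide random network forgets its input, and found that dropout makes it finite. They hypothesised that $\xi$ bounds the trainable depth, observed a boundary near $6\xi$, and asked for an explanation. Their calculation concerns typical weights at initialisation. It does not exclude that training finds atypical weights which transmit the input well.

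This paper shows that noisy gradient flow does not find such weights, and locates the threshold.

- Section IV bounds the Gaussian measure of the weights that transmit a signal, at finite width and with the sharp rate of decay (Theorem 5).
- Section V deduces that training fails for a time $e^{cLW}$ when $L\ge(1+\varepsilon)\xi\log W$ (Theorem 9). It also shows that training succeeds when $L\le(1-\varepsilon)\xi\log W$ (Theorem 10).
- Both sections also cover tanh networks with biases in the unnormalised architecture of [2]. There we prove the breakdown for $L\ge C\log W$.

All proofs are deferred to the appendices.

The training dynamics studied here run in continuous time and contain Gaussian noise. The noise may be exponentially small in $L$ if the last layer starts correspondingly small. We do not prove the breakdown for noiseless gradient flow or for the minibatch recursion itself.

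### A. Previews of the results

Consider a layer-normalised ReLU network and put $q=1-p$. Its critical depth is, to leading order,
$$
L_c=\frac{\log W}{\log\big(2(\pi-q)/(\pi q)\big)} .
$$
For $W=4096$ and $p=0.1$, this expression is about $18$, whereas paths survive up to a depth of order $10^{4096}$. Our results are asymptotic, so these numbers only illustrate the difference in scale.

Equivalently, a width logarithmic in the depth keeps the network connected, but training requires a width exponential in the depth.

## II. Preliminaries

Unless stated otherwise, $p\in(0,1)$ is fixed and $q=1-p$. We write $\zeta$ for a standard normal variable, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The integral of $g$ against a measure $\mu$ is $\mu g$. Constants $c,C>0$ may change between lines and may depend on $p$ and on the activation function, but never on $W$ or $L$.

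### A. Deep learning

The data are a random pair $(X,Y)$, where $X$ is a unit vector in $\mathbb R^d$ and $d\le W+1$.

**Definition 1 (Dropout network).** The parameters are $w=(w_1,\dots,w_L,u)$, with $w_1\in\mathbb R^{W\times d}$, $w_\ell\in\mathbb R^{W\times(W+1)}$ for $\ell\ge2$, and *readout* $u\in\mathbb R^{W+1}$. The filters $f_1,\dots,f_L\in\{0,1\}^W$ have independent Bernoulli$(q)$ entries. Set $x_0=X$ and
$$
z_\ell=\sqrt W\,w_\ell x_{\ell-1},\qquad x_\ell=\psi\big(f_\ell\odot\sigma(z_\ell)\big),\qquad F=\sqrt W\langle u,x_L\rangle .
$$
We consider two architectures.

(i) *Normalised.* The activation $\sigma$ is Lipschitz with $\mathbb E[\zeta\sigma(\zeta)]\ne0$, and
$$
\psi(y)=\frac{(y-\bar y\mathbf 1,\,1)}{\sqrt{|y-\bar y\mathbf 1|^2+1}},\qquad \bar y=\frac1W\sum_i y_i .
$$

(ii) *Plain.* Here $\sigma=\gamma\tanh$ with $\gamma>q^{-1/2}$, and $\psi(y)=(y,1)/\sqrt W$.

The weights attached to the last coordinate of $x_\ell$ are the biases. Architecture (i) applies layer normalisation [4] after dropout, and rescales the bias neuron together with the others. It includes ReLU, GELU and tanh. Architecture (ii) is an ordinary feedforward network. The choice $\gamma=1/q$ gives tanh with the usual inverted dropout, and is allowed for every $p$.

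Let $\mathcal N$ be the standard initialisation, under which all parameters are independent $N(0,1/W)$.

### B. Dropout

**Assumption 2.** The loss $\mathcal L(t,y)\ge0$ satisfies $0\le\partial_t^2\mathcal L\le2$. Moreover, $D_0:=\mathbb E\mathcal L(0,Y)<\infty$, and $\partial_t\mathcal L(0,Y)$ has mean zero and variance at most $4$.

Thus $D_0$ is the loss of the best constant predictor. Examples are the square loss with standardised labels and the logistic loss with balanced classes.

The *dropout objective* and the *mean prediction* are
$$
D(w)=\mathbb E_{X,Y,f}\,\mathcal L(F,Y),\qquad \bar F(X)=\mathbb E_fF .
$$
With small steps, dropout stochastic gradient descent follows the gradient flow of $D$ [5], and the sum of the step sizes plays the role of time. We study the Langevin version of this flow.

**Definition 3 (Noisy gradient flow).** Let $\beta\ge W$ and $b\ge1$, and let $H$ be a diagonal matrix of learning rates in $[0,1]$. The parameters follow
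$$
dw(t)=-H\Big(\nabla D(w(t))+\frac W\beta\,w(t)\Big)dt+\sqrt{2H/\beta}\;d\mathsf B_t, \tag{1}
$$
where $\mathsf B$ is a standard Brownian motion. The hidden layers start from $\mathcal N$. Independently, $u(0)\sim N(0,\varsigma^2I/W)$ with $\varsigma^2=\min\{1,bW/\beta\}$.

For $\beta\le bW$, the initialisation is exactly $\mathcal N$. For larger $\beta$, the noise, the weight decay and the initial readout are all small. The choice $H=I$ trains all layers.

Given the coordinates with learning rate zero, (1) is a nondegenerate diffusion with a locally Lipschitz potential. We use the standard facts that it is well posed and that it leaves the finite measure $e^{-\beta D}\mathcal N$ invariant [6].

### C. Percolation and signal propagation

The crossing probability records whether the output can depend on the input. The next quantity measures how strongly it does.

**Definition 4 (Transmission).** The transmission of the hidden layers is
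$$
\Theta(w)=\sup_{|u|=1}\operatorname{Var}_X\bar F(X).
$$

For the normalised architecture, let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put $\tau^2=q\,\mathbb E\sigma(\zeta)^2-q^2\hat\sigma_0^2$. The *correlation map* is
$$
\varphi(t)=\frac{q^2}{\tau^2}\sum_{j\ge1}\hat\sigma_j^2t^j,\qquad t\in[-1,1].
$$
It gives the correlation of two independently filtered activations whose standard Gaussian arguments have correlation $t$. Its slope at the fixed point $0$ defines the depth scale, as in [3]:
$$
\chi=\varphi'(0)=\frac{q\,\hat\sigma_1^2}{\mathbb E\sigma(\zeta)^2-q\hat\sigma_0^2}\in(0,q],\qquad \xi=\frac1{\log(1/\chi)} . \tag{2}
$$

## III. Related literature

### A. Depth limits of dropout

The rigorous limits known to us are exponential in the width. Besides [2], He and Goldfeld [7] use a strong data processing inequality whose contraction coefficient is again $(1-p^W)^L$.

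Mean-field theory [8] was applied to dropout in [3], and refined in [9] and recently in [10]. These works analyse initialisation in the wide limit and study training experimentally. The Hermite description of the correlation map is from [11]. Without dropout, depth improves the conditioning of normalised networks [12], and Proposition 8(ii) is a version of that observation.

### B. Lower bounds on training time

Shamir [13] proved lower bounds exponential in the depth for linear networks of width one. Hu, Xiao and Pennington [14] treated linear networks whose width is sublinear in the depth. For linear networks without dropout, polynomial width removes the obstruction [15]. Our bound concerns nonlinear networks and persists up to exponential width.

Noisy gradient descent is also the model in [16], where the hardness comes from the target function. Theorem 9 holds for every target. Its proof uses a free-energy barrier, a method applied to Langevin dynamics in [17]. Comparisons with the Gibbs measure have also been used to prove generalisation bounds for NNs [18].

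### C. Functional inequalities

We rely on the form of the Gaussian Brascamp–Lieb inequality given by Chen, Dafnis and Paouris [19], which contains Nelson's hypercontractivity. For plain networks we also use Finner's inequality [20] and a weighted norm modelled on the Hairer–Mattingly proof of Harris' theorem [21]. The new step is to apply these tools to order $W$ independently filtered passes through the same random weights.

## IV. Signal Loss in Dropout Neural Networks

### A. Normalised networks

**Theorem 5.** Consider the normalised architecture and let $\varepsilon\in(0,1)$. There exist $c,C,W_0$, depending only on $\sigma,p,\varepsilon$, such that for all $W\ge W_0$, all $L\ge1$ and every law of $X$,
$$
\mathcal N\big(\Theta>CW\chi^{(1-\varepsilon)L}\big)\le e^{-cLW}.
$$

The factor $\chi^L$ is the mean-field attenuation per neuron. The factor $W$ appears because the readout can pool $W$ neurons. These balance at $L=\xi\log W$. The probability $e^{-cLW}$ is what allows us to draw conclusions about training.

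The proof is a contraction argument. For a block of $B$ layers, define the random Markov operator
$$
Pg(z)=\mathbb E_f[g(z_{\ell+B})\mid z_\ell=z].
$$
Let $\mu=N(0,I_W)$, let $\|\cdot\|_r$ be the norm of $L^r(\mu)$, and put
$$
[g]_N=\sup_{1\le r\le N}\frac{\|g-\mu g\|_r}{\sqrt r}.
$$

**Proposition 6 (Block contraction).** There is a constant $C_0$ with the following property. For every $B$ there is a $\kappa>0$ such that, for large $W$, the power of two $N\in(\kappa W/2,\kappa W]$ satisfies
$$
\mathbb E\,[Pg]_N^N\le\big(C_0\chi^{B/2}\big)^N[g]_N^N
$$
for every fixed bounded measurable $g$.

Since $C_0$ does not depend on $B$, long blocks give the sharp rate. Since $N$ is proportional to $W$, iterating over the blocks gives probabilities that are exponentially small in $LW$.

### B. Plain networks

Without normalisation, the length of $x_\ell$ fluctuates and can itself carry information. A different contraction argument handles this, at the price of the sharp rate.

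**Theorem 7.** Consider the plain architecture. There exist $c,C,W_0$, depending only on $\gamma,p$, such that for all $W\ge W_0$, all $L\ge1$ and every law of $X$,
$$
\mathcal N\big(\Theta>CW^2e^{-cL}\big)\le e^{-cLW}.
$$

### C. Below the threshold

**Proposition 8.** Consider the normalised architecture with a non-affine $\sigma$ and the square loss. Let $(X,Y)$ be uniform on a fixed set $\{(X_i,y_i)\}_{i\le m}$ with $|\langle X_i,X_j\rangle|<1$ for $i\ne j$. Let $W,L\to\infty$, and suppose that either

(i) $p\in(0,1)$ and $W\chi^L\to\infty$, or

(ii) $p=0$ and $\log L=o(W)$.

Then there is a readout $u^*$, depending on the hidden weights, such that under $\mathcal N$,
$$
\mathbb E\big[D(w_1,\dots,w_L,u^*)+|u^*|^2\big]\to0 .
$$

For non-constant labels, this forces $\Theta\to\infty$ in probability. The rate $\chi$ in Theorem 5 therefore cannot be improved.

## V. Breakdown of Dropout at Logarithmic Depth

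### A. The threshold

**Theorem 9 (Breakdown).** Fix $\varepsilon>0$ and $b\ge1$. There exist $c,C_*,W_0$, depending only on $\sigma,p,\varepsilon,b$, with the following property. Let $W\ge W_0$ and
$$
L\ge(1+\varepsilon)\,\xi\log W\quad\text{(normalised)},\qquad L\ge C_*\log W\quad\text{(plain)}.
$$
Take any data and loss satisfying Assumption 2, any learning rates $H$, and any $\beta\in[W,We^{cL}]$. Then, with probability at least $1-e^{-cL}$, the solution of (1) satisfies
$$
D(w(t))\ge D_0-e^{-cL}\quad\text{and}\quad \operatorname{Var}_X\bar F(X)\le e^{-cL}\qquad\text{for all }t\le e^{cLW}.
$$

**Theorem 10 (Learning).** In the setting of Proposition 8, give the readout learning rate $1$ and the hidden layers learning rate $0$. Then, uniformly in $t>0$ and $\beta\ge W$,
$$
\mathbb E D(w(t))\le\frac W\beta+\frac1t+o(1).
$$

Since $\chi$ is strictly decreasing in $p$, these two theorems immediately give a critical dropout probability.

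**Corollary 11 (Critical scaling).** Take the architecture and data of Proposition 8, with standardised labels. Let $\beta=W\log W$ and $L/\log W\to r\in(0,\infty)$, and put
$$
p_c=\inf\{p\in(0,1):\chi(p)<e^{-1/r}\}.
$$

i. If $p<p_c$, training the readout gives $\mathbb ED(w(t_W))\to0$ for every sequence $t_W\to\infty$.

ii. If $p>p_c$, then for every choice of $H$, with probability tending to one, $D(w(t))\ge1-o(1)$ for all $t\le e^{cLW}$.

### B. Discussion

*The network is still connected.* The crossing probability tends to one whenever $L=o(p^{-W})$. Theorem 9 thus covers a range of depths, from logarithmic to exponential in $W$, in which a bound through $\theta$ detects no obstruction.

*A comparison with disjoint paths.* Among $W$ disjoint paths of length $L$, on average $Wq^L$ survive dropout. Because $\chi\le q$, the critical depth of a fully connected normalised network is at most that of these $W$ paths.

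*Dropout causes the breakdown.* At $p=0$, Theorem 10 fits the data at every large depth $L=e^{o(W)}$. Any fixed $p>0$ lowers this to order $\log W$.

*The weights need not stay near their initial values.* The proof of Theorem 9 does not bound how far the parameters move. It shows that they avoid the rare weights that transmit a signal.

*The empirical factor six.* The width reported in [3], for the gradient measurements there, is $300$, and $\log300\approx5.7$. This is close to the observed boundary $6\xi$. The architecture, initialisation and optimiser differ from ours, so the agreement is only suggestive.

## VI. Conclusion

For normalised networks trained by noisy gradient flow, dropout limits the trainable depth to $(1+o(1))\xi\log W$. Beyond that depth, the training time is at least exponential in $LW$. Plain tanh networks with biases also break down at logarithmic depth.

Several questions remain open. These include the breakdown without added noise, the sharp constant for plain networks, and success below the threshold when all layers have the same learning rate. Dropconnect and skip connections are not covered.

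## Appendix A: Auxiliary lemmas

The first three lemmas are known.

**Lemma 12** ([19, Theorem 1(i)]). Let $Z_1,\dots,Z_m\in\mathbb R^W$ be centred and jointly Gaussian with $\operatorname{Cov}(Z_a,Z_{a'})=\sqrt{v_av_{a'}}\,\Gamma_{aa'}I$, where $\Gamma$ is a correlation matrix. If $R\ge\|\Gamma\|$ and $h_a\ge0$, then
$$
\mathbb E\prod_ah_a(Z_a)\le\prod_a\big(\mathbb Eh_a(Z_a)^R\big)^{1/R}.
$$

**Lemma 13** (see [22, proof of Theorem 4.6.1]). Let $Y_1,\dots,Y_W\in\mathbb R^m$ be i.i.d. and centred, with sample mean $\bar Y$. Suppose that $\langle e,Y_1\rangle$ has sub-Gaussian norm at most $K$ for every unit vector $e$. For $t\ge0$ and $\delta=(m+t)/W$, with probability at least $1-e^{-t}$,
$$
\Big\|\frac1W\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top\Big\|+|\bar Y|^2\le CK^2(\sqrt\delta+\delta).
$$

**Lemma 14** ([20]). On a product probability space, let $h_S\ge0$ depend only on the coordinates in $S$. If $a_S\ge0$ and $\sum_{S\ni i}a_S\le1$ for every $i$, then $\mathbb E\prod_Sh_S^{a_S}\le\prod_S(\mathbb Eh_S)^{a_S}$.

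**Lemma 15.** If $\mathbb Ee^{|U|}\le e^a$, then $(\mathbb E|U|^r)^{1/r}\le a+r$ for all $r\ge1$.

*Proof.* Use $|U|\le a+(|U|-a)_+$ and $t_+^r\le r^re^t$. ∎

**Lemma 16 (Correlation map).** We have $\varphi'(1)<\infty$, and on $[-1,1]$,
$$
|\varphi(t)|\le q|t|,\qquad|\varphi(t)-\chi t|\le t^2,\qquad|\varphi^{\circ\ell}(t)|\le C\chi^\ell .
$$
The limit $K=\lim_\ell\chi^{-\ell}\varphi^{\circ\ell}$ exists and is a power series with nonnegative summable coefficients. If $\sigma$ is not affine, infinitely many of them are positive.

*Proof.* We have $\varphi'(1)=q^2\tau^{-2}\mathbb E\sigma'(\zeta)^2<\infty$. The coefficients of $\varphi$ are nonnegative and sum to $\varphi(1)\le q$, which gives the first two bounds. They imply $|\varphi^{\circ(\ell+1)}|\le(\chi+q^\ell)|\varphi^{\circ\ell}|$, which gives the third.

The coefficients of $\chi^{-\ell}\varphi^{\circ\ell}$ are nondecreasing in $\ell$ and have bounded sum, so $K$ exists. It satisfies $K'(0)=1$ and $K\circ\varphi=\chi K$. If $\sigma$ is not affine, then $\varphi$ has a term of degree at least two, and comparing degrees shows that $K$ is not a polynomial. ∎

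For the next lemma, fix $B$ and let $n$ be the power of two in $[\chi^{-B},2\chi^{-B})$. Draw $k$ independent starting points from $\mu$. Send $n$ copies of each through the same $B$ random normalised layers, with independent filters for all $nk$ copies.

Call the resulting pre-activations $Z^{ja}$, for $j\le k$ and $a\le n$. Let $\Gamma_B$ be the Gram matrix of the $nk$ unit vectors that enter the last weight matrix. Given $\Gamma_B$, the $Z^{ja}$ are jointly Gaussian with covariance $\Gamma_B\otimes I$. Put $R=\|\Gamma_B\|\in[1,nk]$.

**Lemma 17 (Gram matrix of many copies).** There is a constant $C$, independent of $B$, and a $\kappa=\kappa(B)>0$ such that $\mathbb ER^N\le C^N$ whenever $W$ is large and $1\le k\le N\le\kappa W$.

*Proof.* Let $m=nk$, and take $\kappa\le1/(2n)$, so that $m\le W$. The covariances $\Gamma_0,\dots,\Gamma_B$ of the successive layers form a Markov chain. The matrix $\Gamma_0$ is block diagonal, with $k$ all-ones blocks of size $n$.

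*One layer.* Suppose that the current covariance is $\Gamma$. Let $G\sim N(0,\Gamma)$, and define $Y\in\mathbb R^m$ by
$$
Y^a=\big(f_a\sigma(G_a)-q\hat\sigma_0\big)/\tau .
$$
The $W$ neurons give independent copies $Y_1,\dots,Y_W$ of $Y$. By the definition of $\psi$, the next covariance is
$$
\Gamma'_{aa'}=\frac{S_{aa'}}{\sqrt{S_{aa}S_{a'a'}}},\qquad S=\frac1W\sum_iY_iY_i^\top-\bar Y\bar Y^\top+\frac{\mathbf 1\mathbf 1^\top}{\tau^2W}. \tag{3}
$$
The covariance $\varphi[\Gamma]$ of $Y$ has unit diagonal and off-diagonal entries $\varphi(\Gamma_{aa'})$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Expanding $\varphi$ therefore gives
$$
\|\varphi[\Gamma]\|\le\|\Gamma\|,\qquad\|\varphi[\Gamma]-\varphi[\tilde\Gamma]\|\le\varphi'(1)\|\Gamma-\tilde\Gamma\|. \tag{4}
$$

Let $e$ be a unit vector. Given $f$, the variable $\langle e,Y\rangle$ is a $C\|\Gamma\|^{1/2}$-Lipschitz function of a standard Gaussian vector. Its conditional mean $\hat\sigma_0\tau^{-1}\sum_ae_a(f_a-q)$ is sub-Gaussian by Hoeffding's inequality. Hence Lemma 13 gives, with probability at least $1-e^{-t}$,
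$$
\|S-\varphi[\Gamma]\|\le C\|\Gamma\|(\sqrt\delta+\delta),\qquad\delta=(m+t)/W. \tag{5}
$$
Applied to a single copy, this also gives
$$
\mathbb P(S_{aa}<1/2)\le e^{-c_1W}. \tag{6}
$$

*Typical behaviour.* Define $\bar\Gamma_0=\Gamma_0$ and $\bar\Gamma_{i+1}=\varphi[\bar\Gamma_i]$. Then $\|\bar\Gamma_i\|=1+(n-1)\varphi^{\circ i}(1)$, so Lemma 16 bounds $\|\bar\Gamma_B\|$ independently of $B$.

If $\|S-\varphi[\Gamma]\|\le\epsilon\le1/2$, then $\|\Gamma'-\varphi[\Gamma]\|\le C\|\Gamma\|\epsilon$. Choose $\delta_0=\delta_0(B)$ small, take $t=\delta_0W$, and require $\kappa\le\delta_0/n$. Induction with (4) and (5) shows that $\|\Gamma_i-\bar\Gamma_i\|\le1$ for all $i\le B$, outside an event of probability at most $Be^{-\delta_0W}$. Outside that event, $R\le C$.

*A crude moment bound.* Let $J$ count the indices $a$ with $S_{aa}<1/2$. Each unit vector adds at most $1$ to the norm of a Gram matrix, so $\|\Gamma'\|\le2\|S\|+J$.

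Let $h(z)$ be the probability, over the filter, that a copy with pre-activation $z$ is counted. Put $s=c_1W/\|\Gamma\|$. By convexity,
$$
\big(1+(e^s-1)h\big)^{\|\Gamma\|}\le1+e^{c_1W}h .
$$
Lemma 12 and (6) now give $\mathbb E[e^{sJ}\mid\Gamma]\le2^W$. Together with Lemma 15 and (5), this yields $\mathbb E[\|\Gamma'\|^W\mid\Gamma]\le(C\|\Gamma\|)^W$. Hence $\mathbb ER^W\le(nC^B)^W$.

Finally, the Cauchy–Schwarz inequality gives
$$
\mathbb ER^N\le C^N+(nC^B)^N\big(Be^{-\delta_0W}\big)^{1/2}.
$$
The last term is at most $1$ when $\kappa$ is small and $W$ is large. ∎

## Appendix B: Remaining proofs

### Proof of Proposition 6

We may assume that $\mu g=0$ and $[g]_N\le1$. Take $n$ and $\kappa$ from Lemma 17, with $W$ so large that $N\ge n$. We show that for every power of two $r\le N$,
$$
\mathbb E\|Pg\|_r^N\le(Cr/n)^{N/2}, \tag{7}
$$
with $C$ independent of $B$. In each case we use $k=N/r$ starting points.

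*The case $r\ge n$.* For $h\ge0$, Jensen's inequality gives $(Ph)^r\le(P(h^{r/n}))^n$. Write the $k$th power of the integral as an expectation over copies, and apply Lemma 12 given $\Gamma_B$:
$$
\mathbb E\|Ph\|_r^N\le\mathbb E\prod_{j,a}h(Z^{ja})^{r/n}\le\mathbb E\,\|h\|_{rR/n}^N. \tag{8}
$$
The exponent $rR/n$ lies in $[1,N]$. For $h=|g|$, the right side is therefore at most $(r/n)^{N/2}\,\mathbb ER^{N/2}$, and Lemma 17 gives (7).

*The case $r<n$.* Write $g=g_1+g_2$, where $g_2$ is $g\mathbb 1\{|g|>e\sqrt N\}$ minus its mean. For $1\le s\le N$,
$$
\mu\big(|g|^s\mathbb 1\{|g|>e\sqrt N\}\big)\le(e\sqrt N)^{s-N}N^{N/2}=(e\sqrt N)^se^{-N}.
$$
Since $e^{1-t}\le1/t$, it follows that $\|g_2\|_s\le2s/\sqrt N$. Using (8) with exponent $n$,
$$
\mathbb E\|Pg_2\|_r^N\le\mathbb E\big\|P|g_2|\big\|_n^N\le(2/\sqrt N)^N\,\mathbb ER^N\le(C/n)^{N/2}.
$$

The function $g_1$ is centred and satisfies $\|g_1\|_s\le2e\sqrt s$ for all $s\ge1$. Hence $\mu e^{tg_1}\le e^{Ct^2}$ for all real $t$. With $T_j=\sum_ag_1(Z^{ja})$, Jensen's inequality gives
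$$
\mathbb E\|Pg_1\|_r^N\le n^{-N}\,\mathbb E\prod_j|T_j|^r .
$$
Condition on $\Gamma_B$, set $t=\sqrt{r/(nR)}$, and use $|T|^r\le(r/t)^r(e^{tT}+e^{-tT})$. Applying Lemma 12 to each of the $2^k$ resulting terms,
$$
\mathbb E\Big[\prod_j|T_j|^r\,\Big|\,\Gamma_B\Big]\le2^k(r/t)^Ne^{Ct^2Rnk}\le(CrnR)^{N/2}.
$$
Lemma 17 completes the proof of (7).

Finally, $[Pg]_N\le2\sqrt2\,\max_r\|Pg\|_r/\sqrt r$, where $r$ runs over the powers of two up to $N$. There are at most $2^N$ of these. Summing the bounds from (7) and using $n\ge\chi^{-B}$ proves the proposition. ∎

### Proof of Theorem 5

Fix a unit vector $u=(u',u'')\in\mathbb R^W\times\mathbb R$, and let $g_\ell(z)=\mathbb E_f[F\mid z_\ell=z]$. This function depends only on $w_{\ell+1},\dots,w_L$.

We first bound $[g_L]_N$. Let $z_L\sim\mu$. In the notation of (3), with one copy,
$$
F=S_{11}^{-1/2}\Big(\sum_iu'_i(Y_i-\bar Y)+u''/\tau\Big).
$$
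The bracket has bounded sub-Gaussian norm, and $|F|\le\sqrt W$ always. By (6),
$$
\|g_L\|_r\le C\sqrt r+\sqrt We^{-c_1W/r}\le C\sqrt r .
$$
Thus $[g_L]_N\le C$.

Choose $B$ so that $C_0\le\chi^{-\varepsilon B/4}$. From now on, constants may depend on $\varepsilon$. Put $\ell=L-B\lfloor(L-1)/B\rfloor$. Disjoint blocks have independent weights, so iterating Proposition 6 gives
$$
\mathbb E[g_\ell]_N^N\le\big(C\chi^{(1-\varepsilon/2)L}\big)^{N/2}.
$$
By Jensen's inequality,
$$
(\operatorname{Var}_X\bar F)^{N/2}\le\mathbb E_{X,f}|g_\ell(z_\ell)-\mu g_\ell|^N .
$$
Since $|x_{\ell-1}|=1$, averaging over $w_1,\dots,w_\ell$ gives $z_\ell$ the law $\mu$, independently of $g_\ell$. Therefore
$$
\mathbb E(\operatorname{Var}_X\bar F)^{N/2}\le\mathbb E\|g_\ell-\mu g_\ell\|_N^N\le\big(CW\chi^{(1-\varepsilon/2)L}\big)^{N/2}. \tag{9}
$$

The standard deviation of $\bar F$ is a seminorm in $u$. Hence $\sqrt\Theta$ is at most twice its maximum over a $1/2$-net of the sphere, which has at most $5^{W+1}\le C^N$ points. So the final bound in (9) also holds for $\mathbb E\Theta^{N/2}$, with a larger $C$. By Markov's inequality, the probability in the theorem is at most $\chi^{\varepsilon LN/4}\le e^{-cLW}$. ∎

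### Proof of Theorem 7

Throughout, $W$ is large. Put $v_+=\gamma^2+1$, so that $|x_\ell|^2\in\mathcal I=[1/W,v_+]$. For $v\in\mathcal I$, let $\mu_v=N(0,vI)$, and let $\mathbb E_v$ denote expectation over $x=\psi(f\odot\sigma(z))$ with $z\sim\mu_v$. For a standard Gaussian $W\times(W+1)$ matrix $G$, define
$$
Pg(z)=\mathbb E_f\,g\big(G\psi(f\odot\sigma(z))\big),\qquad\nu_v=\mathbb E_v\,\mu_{|x|^2}.
$$
Thus $\nu_v$ is the law of $Gx$ when $G$ is also averaged.

Let $s(v)=q\,\mathbb E\sigma(\sqrt v\zeta)^2$. Then $x=W^{-1/2}(\sqrt{s(v)}\,y,1)$, where the coordinates of $y$ are i.i.d., symmetric and of variance one. They are sub-Gaussian uniformly in $v$, because $s(v)\ge cv$ and $|\sigma(t)|\le\gamma|t|$.

The function $s$ increases, while $s(v)/v$ has negative derivative and falls from $q\gamma^2>1$ to $0$. So $s$ has a unique positive fixed point $v_*<v_+$. Set
$$
V(v)=\sqrt W\,\big|v^{-1/2}-v_*^{-1/2}\big|,\qquad r(v)=v_+/v .
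$$
On $\mathcal I$ we have $v^{-1/2}\le\min\{\sqrt W,\,v_*^{-1/2}+V/\sqrt W\}$. Consequently $V\le W$ and $1\le r\le C(1+V)$.

*Step 1: drift of the length.* There are $\lambda\in(0,1)$ and $C_1$ such that, for each sufficiently small $\eta>0$ and large $W$,
$$
\log\mathbb E_ve^{\eta V(|x|^2)}\le\eta\big(\lambda V(v)+C_1\big)\qquad(v\in\mathcal I). \tag{10}
$$
To see this, note that $V(s(v))/V(v)$ does not depend on $W$ and is less than one for $v\ne v_*$. Its limits at $v_*$ and $0$ are $s'(v_*)<1$ and $(q\gamma^2)^{-1/2}<1$. It is therefore bounded by some $\lambda_0<1$ on $(0,v_+]$. Also, $V(s+1/W)\le V(s)+1$.

Put $\Delta=|y|^2/W-1$, so that $|x|^2=s(v)(1+\Delta)+1/W$. On the event $|\Delta|\le\delta\le1/2$,
$$
V(|x|^2)\le\lambda_0V(v)+1+C\sqrt{W/v}\,|\Delta|\le(\lambda_0+C\delta)V(v)+1+C\sqrt W|\Delta| .
$$
Fix $\delta$ so that $\lambda=\lambda_0+C\delta<1$. By Bernstein's inequality, $\sqrt W\Delta$ is uniformly sub-exponential and $\mathbb P(|\Delta|>\delta)\le2e^{-cW}$. The exceptional event contributes at most $2e^{(\eta-c)W}\le\eta$ to the expectation. This proves (10).

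*Step 2: Gram matrices.* Let $\Gamma$ be the Gram matrix of $k$ independent copies of $x/|x|$. We claim that
$$
\mathbb P(\|\Gamma\|>R)\le e^{-M}\quad\text{whenever }k\,r(v)\le M, \tag{11}
$$
in each of two cases:

- (a) $R>1$ is fixed and $M=c_RW$;
- (b) $R\ge R_1$ is arbitrary and $M=c_2RW$, for suitable constants $R_1,c_2$.

Let $J$ count the copies with $|y|^2<(1-\delta)W$. Then $\mathbb P(J\ge j)\le(ek/j)^je^{-c_\delta Wj}$. The bias coordinate contributes $k/(s(v)W)\le CM/W$. By Lemma 13, with probability at least $1-e^{-M-1}$,
$$
\|\Gamma\|\le J+\frac{1+C\sqrt{M/W}+CM/W}{1-\delta}.
$$
For (a), take $\delta$ and $c_R$ small, and $j=1$. For (b), take $\delta=1/2$, $c_2$ small, and $j=\lceil R/2\rceil$.

*Step 3: from averaged weights to fixed weights.* Let $(R,M)$ be as in Step 2, let $\delta,\epsilon\in(0,1]$, and put $R'=(1+\delta)R$. For each $v$ and each fixed bounded $h>0$, with probability at least $1-4e^{-c(\delta,\epsilon)M}$ over $G$,
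$$
\mathbb E_vh(Gx)\le e^{\epsilon r(v)}\big(\nu_vh^{R'}\big)^{1/R'}. \tag{12}
$$

Write $r=r(v)$ and normalise so that $\nu_vh^{R'}=1$. Suppose that $0\le\tilde h\le e^m$, and that $k=1$ or $kr\le M$. Lemma 12, Jensen's inequality and (11) give
$$
\mathbb E_G\big(\mathbb E_v\tilde h(Gx)\big)^k\le\big(\nu_v\tilde h^R\big)^{k/R}+\mathbb 1_{k\ge2}\,e^{mk-M}. \tag{13}
$$
Choose $j_0\ge1$ with $\sum_{j\ge j_0}e^{-\delta j/4}\le\epsilon/2$. Split $h$ into
$$
h_0=h\mathbb 1\{h\le e^{j_0r}\},\qquad h_j=h\mathbb 1\{e^{jr}<h\le e^{(j+1)r}\}\quad(j\ge j_0).
$$

For $h_0$, take $k=\max\{1,\lfloor M/(j_0r)\rfloor\}$. The right side of (13) is at most $2$. So $\mathbb E_vh_0(Gx)\le e^{\epsilon r/2}$, except with probability $2e^{-\epsilon M/(4j_0)}$.

For $h_j$, take $k=\max\{1,\lfloor M/(3jr)\rfloor\}$. Since $(\nu_vh_j^R)^{1/R}\le e^{-\delta jr}$, the right side of (13) is at most $2e^{-\delta jrk}$. Moreover, $jrk\ge\max\{j,M/6\}$. So $\mathbb E_vh_j(Gx)\le e^{-\delta jr/2}$, except with probability $2e^{-\delta j/4-\delta M/24}$.

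Summing over $j$ proves (12), because $e^{\epsilon r/2}+\epsilon/2\le e^{\epsilon r}$.

*Step 4: a contracting norm.* For bounded $g$, put
$$
A_g(v,v')=\log\mu_ve^{g}+\log\mu_{v'}e^{-g},\qquad U(v,v')=1+\eta V(v)+\eta V(v').
$$
Call $g$ *admissible* if $A_g\le U$ on $\mathcal I^2$, and let $[g]=\inf\{t>0:g/t\text{ is admissible}\}$. By Jensen's inequality, $A_{tg}\le tA_g$ for $t\in[0,1]$, and
$$
\Psi_t(v,v')=t^{-1}\big(\log\nu_ve^{tg}+\log\nu_{v'}e^{-tg}\big)
$$
is nondecreasing in $t>0$.

Fix $R_0=\min\{2,q^{-1/6}\}$ and $a=qR_0^3<1$. We claim that there are $\eta,\delta_0>0$ such that every admissible $g$ satisfies
$$
\Psi_a\le(1-\delta_0)U. \tag{14}
$$
Write $\bar V=V(v)+V(v')$. Admissibility and (10) give
$$
\Psi_1\le1+\eta\lambda\bar V+2\eta C_1. \tag{15}
$$
If $\bar V\ge V_0:=4C_1/(1-\lambda)$, then $\Psi_a\le U-\eta(1-\lambda)\bar V/2$, which implies (14).

Now suppose that $\bar V<V_0$. Then $v$ and $v'$ are within $C/\sqrt W$ of $v_*$, so the relative entropy between $\mu_v$ and $\mu_{v'}$ is bounded. Their total variation distance is therefore at most $1-\omega$, with $\omega>0$ independent of $W$ and $\eta$. The same holds for $\nu_v$ and $\nu_{v'}$, which are their images under one Markov kernel.

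Put $T=e^g/\nu_ve^g$ and $T'=e^{-g}/\nu_{v'}e^{-g}$. With $c_a=1-a/4-(3/4)^a>0$,
$$
1-\nu_vT^a=\nu_v\big(1+a(T-1)-T^a\big)\ge c_a\,\nu_v(T<3/4),
$$
and likewise for $T'$. There are two possibilities.

- One of $\nu_v(T<3/4)$ and $\nu_{v'}(T'<3/4)$ is at least $\omega/3$. Then $\Psi_a\le\Psi_1-c_a\omega/3$.
- Both are smaller. By the total variation bound, some point has $T,T'\ge3/4$. As $TT'=e^{-\Psi_1}$, we get $\Psi_a\le\log(16/9)<0.6$.

Fix $\eta\le c_a\omega/(12C_1)$ small enough for (10). In both cases, (15) gives $\Psi_a\le U-\min\{c_a\omega/6,\,0.4\}$. Since $U\le1+\eta V_0$, this proves (14).

*Step 5: one random layer.* Let $g$ be admissible. Lemma 14, with weights $a_S=\mathbb P(\operatorname{supp}f=S)/q$, followed by Jensen's inequality, gives
$$
\log\mu_ve^{\pm\rho Pg}\le q^{-1}\log\mathbb E_ve^{\pm q\rho g(Gx)} .
$$
Let $\rho\in(1,R_0]$, and apply (12) with $R=R_0$ and $R'=R_0^2$. When it holds at $v$ and $v'$,
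$$
A_{\rho Pg}\le\rho\,\Psi_{q\rho R_0^2}+\frac\epsilon q\big(r(v)+r(v')\big)\le\big(\rho(1-\delta_0)+C\epsilon\big)U\le(1-\delta_0/2)U,
$$
provided that $\rho-1$ and $\epsilon$ are small constants.

To make this uniform, take a geometric grid in $\mathcal I$ that starts at $v_+$ and has ratio $1+W^{-2}$. It has at most $W^3$ points. The nearest grid point $\hat v\ge v$ satisfies $\mu_v\le e^{1/W}\mu_{\hat v}$ and $|V(v)-V(\hat v)|\le1/W$. A union bound over the grid thus gives
$$
\mathbb P\big([Pg]>1/\rho\big)\le e^{-cW}.
$$

For $R\ge R_1$, use instead $\mu_ve^{\pm Pg/(2R)}\le\mathbb E_ve^{\pm g(Gx)/(2R)}$, and apply (12) with $R'=2R$ and $\epsilon=1$. By (15) and the same grid, $A_{Pg/(2R)}\le CU$ on $\mathcal I^2$, except with probability $e^{-cRW}$. Hence there is a $t_0\ge1$ with
$$
\mathbb P\big([Pg]>t\big)\le e^{-ctW}\qquad(t\ge t_0).
$$
For $N=\kappa W$ with $\kappa$ small, the two tail bounds give
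$$
\mathbb E[Pg]^N\le\rho^{-N}+t_0^Ne^{-cW}+\int_{t_0}^\infty Nt^{N-1}e^{-ctW}dt\le\rho^{-N/2}.
$$
By homogeneity, $\mathbb E[Pg]^N\le\rho^{-N/2}[g]^N$ for every bounded $g$.

*Step 6: conclusion.* Fix a unit vector $u$, and define $g_\ell$ as in the proof of Theorem 5. Here $g_L(z)=\langle u,(q\sigma(z),1)\rangle$, so $[g_L]\le\gamma$ by Hoeffding's inequality. Iterating Step 5 gives $\mathbb E[g_1]^N\le\gamma^N\rho^{-N(L-1)/2}$.

For $t>[g_1]$, the two numbers $\mu e^{\pm(g_1-\mu g_1)/t}$ are at least one, and their product is at most $e^{U(1,1)}\le e^{CW}$. Lemma 15 gives $\|g_1-\mu g_1\|_N\le CW[g_1]$.

Since $|X|=1$, we have $z_1\sim\mu$, and the first inequality in (9) applies with $\ell=1$. The same net argument yields
$$
\mathbb E\Theta^{N/2}\le\big(CW^2\rho^{-L}\big)^{N/2}.
$$
Markov's inequality finishes the proof. ∎

### Proof of Proposition 8

Constants in this proof may depend on the data set.

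*Case (i).* Send three inputs through the network with independent filters. Let $\mathbf c_\ell=(c_{12},c_{13},c_{23})$ be the inner products of their states $x_\ell$. This is the Markov chain (3) with three copies. We first show that
$$
\chi^{-L}\,\mathbb E(\mathbf c_L)_{12}\to K\big((\mathbf c_0)_{12}\big),\qquad
\chi^{-2L}\,\mathbb E(\mathbf c_L)_{12}(\mathbf c_L)_{13}\to K\big((\mathbf c_0)_{12}\big)K\big((\mathbf c_0)_{13}\big). \tag{16}
$$

By (5), each coordinate $c_\ell$ of $\mathbf c_\ell$ satisfies $c_{\ell+1}=\varphi(c_\ell)+e_\ell$ with $\|e_\ell\|_{L^4}\le CW^{-1/2}$. The first bound of Lemma 16 gives $|c_\ell|\le q^\ell+E_\ell$, where $E_\ell\ge0$ and $\|E_\ell\|_{L^4}\le CW^{-1/2}$. The second then gives $|c_{\ell+1}|\le(\chi+q^\ell)|c_\ell|+E_\ell+|e_\ell|$. Hence
$$
\|c_\ell\|_{L^4}\le C(\chi^\ell+W^{-1/2}). \tag{17}
$$

In (3), the next state is a bounded function of $1/W$ and of the sample means of $Y^a$ and $Y^aY^{a'}$. This function is smooth in a fixed neighbourhood of their possible expectations. The third and fourth central moments of these sample means are $O(W^{-2})$. For each monomial $M$ of degree at most three, a third-order Taylor expansion therefore gives, uniformly in $\mathbf c$,
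$$
\mathbb E[M(\mathbf c_{\ell+1})\mid\mathbf c_\ell=\mathbf c]=M(\varphi(\mathbf c))+Q_M(\mathbf c)/W+O(W^{-2}). \tag{18}
$$
The function $Q_M$ is bounded. It is smooth near $0$, because the Gaussian density depends smoothly on $\mathbf c$ there.

If $M$ is cubic, then $Q_M(0)=0$, since the expanded function vanishes to third order. If $M=c_{12}c_{13}$, then $Q_M(0)=\mathbb E[(Y^1)^2Y^2Y^3]=0$, since the three copies are independent and centred at $\mathbf c=0$. For these monomials,
$$
|\mathbb EQ_M(\mathbf c_\ell)|\le C\big(|\mathbb E\mathbf c_\ell|+\mathbb E|\mathbf c_\ell|^2\big). \tag{19}
$$

Write $M_\ell=\mathbb EM(\mathbf c_\ell)$, and recall that $1/W\le\chi^\ell$ for $\ell\le L$. Equations (17)–(19) give the following recursions, each of which uses the conclusions of the earlier ones.

- If $M$ is linear, then $M_{\ell+1}=\chi M_\ell+O(\chi^{2\ell}+1/W)$. Thus $M_\ell=O(\chi^\ell)$.
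- If $M$ is cubic, then $M_{\ell+1}=\chi^3M_\ell+O(\chi^{4\ell}+\chi^\ell/W)$. Thus $M_\ell=O(\chi^{3\ell}+\chi^\ell/W)$.
- If $M=c_{12}c_{13}$, then $M(\varphi(\mathbf c))$ equals $\chi^2M(\mathbf c)$ plus cubic terms plus $O(|\mathbf c|^4)$. Thus $M_{\ell+1}=\chi^2M_\ell+O(\chi^{3\ell}+\chi^\ell/W)$.

Between layers $\ell_0$ and $L$, each rescaled moment in (16) therefore changes by $O(\chi^{\ell_0}+1/(W\chi^L))$. For fixed $\ell_0$, we have $\mathbf c_{\ell_0}\to\varphi^{\circ\ell_0}(\mathbf c_0)$ in probability. Letting $W\to\infty$ and then $\ell_0\to\infty$ proves (16).

The matrix $\mathsf K_{ij}=K(\langle X_i,X_j\rangle)$ is positive definite. Indeed, the entrywise powers of the input Gram matrix are positive semidefinite and converge to $I$, and by Lemma 16 infinitely many of them appear in $\mathsf K$. Put $\alpha=\mathsf K^{-1}(y_i)_{i\le m}$, $\bar x_j=\mathbb E_fx_L(X_j)$, and
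$$
u^*=W^{-1/2}\chi^{-L}\sum_j\alpha_j\bar x_j .
$$
Applied to the inputs $(X_i,X_j,X_j)$, (16) says that $\chi^{-L}\langle x_L(X_i),\bar x_j\rangle\to\mathsf K_{ij}$ in $L^2$. So $F(X_i)\to y_i$ in $L^2$. It also gives $\mathbb E|\bar x_j|^2=O(\chi^L)$, and hence $\mathbb E|u^*|^2=O(1/(W\chi^L))\to0$.

*Case (ii).* Now $q=1$ and $|\varphi(t)|\le\chi|t|+(1-\chi)t^2$ with $\chi<1$. So $\varphi$ contracts towards $0$ on compact subsets of $(-1,1)$. By (5), for each fixed $\delta>0$, all errors $e_\ell$ for all pairs of inputs are at most $\delta$ with probability $1-O(Le^{-cW})\to1$.

For small $\delta$ and large $L$, the Gram matrix of the vectors $x_L(X_i)$ is then at least $I/2$. On this event, some $u^*$ with $|u^*|^2=O(1/W)$ interpolates the labels. Off the event, take $u^*=0$. ∎

### Proof of Theorem 9

By increasing $W_0$, we may assume that both $W$ and $L$ are large. Define
$$
\Phi(w)=\max\Big\{e^{aL}\sqrt{\Theta(w)},\ \frac{|u|}{\sqrt L},\ \frac{|w|}{3\sqrt{LW}}\Big\}.
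$$
In the normalised case $W\le\chi^{-L/(1+\varepsilon)}$, and we apply Theorem 5 with a parameter smaller than $\varepsilon/(1+\varepsilon)$. In the plain case we apply Theorem 7 and take $C_*$ large. Together with chi-squared tail bounds, these give a constant $a\in(0,1/8)$ such that
$$
\mathcal N(\Phi\ge1)\le e^{-aLW}. \tag{20}
$$
We take $c\le a/8$.

Assumption 2 and the Cauchy–Schwarz inequality give
$$
-2|u|\sqrt\Theta\le D-D_0\le2|u|\sqrt\Theta+\mathbb E_{X,f}F^2. \tag{21}
$$
On $\{\Phi\le2\}$ we have $|u|\sqrt\Theta\le4\sqrt Le^{-aL}$. Since $\operatorname{Var}_X\bar F\le|u|^2\Theta$, it suffices to show that $\Phi(w(t))<2$ up to time $T=e^{cLW}$.

*The barrier has small mass.* The measure $\pi=e^{-\beta(D-D_0)}\mathcal N$ is invariant. On $\{\Phi\le2\}$ we have $2\beta|u|\sqrt\Theta\le W$. By (20) and (21),
$$
\pi(1\le\Phi\le2)\le e^{W-aLW}.
$$

*The initial law is dominated.* Let $\mathcal E$ be the event that, at time zero, $\Phi<1$ and $\beta\,\mathbb E_{X,f}F^2\le aLW/8$. Shrinking $u$ does not increase $\Phi$, so (20) also holds for the initial law.

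Given the hidden weights, $X$ and $f$, the output $F$ is centred Gaussian with variance at most $C\varsigma^2$. Jensen's inequality gives $\mathbb E\exp\big(\mathbb E_{X,f}F^2/(C\varsigma^2)\big)\le2$. Since $\beta\varsigma^2\le bW$,
$$
\mathbb P(\mathcal E^c)\le e^{-aLW}+2e^{-aL/(Cb)}. \tag{22}
$$

The initial law has density at most $\varsigma^{-(W+1)}\le e^{cLW}$ with respect to $\mathcal N$. By (21), its restriction to $\mathcal E$ is at most $e^{W+aLW/4}\pi$. Invariance of $\pi$ preserves this domination. Hence, for every fixed $t$,
$$
\mathbb P\big(\mathcal E,\ 1\le\Phi(w(t))\le2\big)\le e^{2W-3aLW/4}\le e^{-aLW/2}. \tag{23}
$$

*The process cannot cross the barrier between observations.* The map $\psi$ is $1$-Lipschitz. On the ball $|w|\le6\sqrt{LW}$, the arithmetic–geometric mean inequality gives
$$
\prod_\ell\big(1+C\sqrt W|w_\ell|\big)\le(CW)^L .
$$
It follows that on this ball, both the drift in (1) and the Lipschitz constant of $\Phi$ are at most $\Lambda=W^{CL}$. Increase $C$ so that $\Lambda$ also exceeds $LW$ times the number of parameters.

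Divide $[0,T]$ into intervals of length $\Lambda^{-5}$. On each interval, $\mathsf B$ stays within $1/(2\Lambda)$ of its starting value, except with probability at most $e^{-LW}$. Suppose that this holds on all intervals, that $\mathcal E$ occurs, and that $\Phi$ reaches $2$ by time $T$.

Between the last grid time before the first such visit and the visit itself, $w$ moves by at most $1/\Lambda$. So $1\le\Phi\le2$ at that grid time. By (23),
$$
\mathbb P\Big(\mathcal E,\ \sup_{t\le T}\Phi(w(t))\ge2\Big)\le(\Lambda^5T+1)\big(e^{-aLW/2}+e^{-LW}\big)\le e^{-aLW/4}.
$$
Combining this with (22) and decreasing $c$ proves the theorem. ∎

### Proof of Theorem 10

Condition on the hidden weights, and regard $D$ as a quadratic function of $u$. Its Hessian is $2\Sigma$, where $\Sigma=W\,\mathbb E_{X,f}x_Lx_L^\top$. The readout is an Ornstein–Uhlenbeck process with some mean $\bar u(t)$, and
$$
\mathbb ED(u(t))=D(\bar u(t))+\operatorname{tr}\big(\Sigma\operatorname{Cov}u(t)\big).
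$$

The mean follows the gradient flow of the convex function $D(u)+W|u|^2/(2\beta)$, started at $0$. The usual estimate for convex gradient flows gives
$$
D(\bar u(t))\le D(u^*)+\tfrac12\big(1+1/t\big)|u^*|^2 .
$$

In an eigendirection of $\Sigma$ with eigenvalue $\lambda>0$, the variance of $u(t)$ is at most $e^{-4\lambda t}/W+1/(2\beta\lambda)$. Each of the $W+1$ directions thus contributes at most $1/(4tW)+1/(2\beta)$ to the trace. The trace is therefore at most $1/(2t)+W/\beta$.

Averaging over the hidden weights and applying Proposition 8 completes the proof. ∎
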